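# Factor-Two Biconnectivity Augmentation by Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuller and Thurimella proved that a connected graph can be made 2-edge connected, or 2-vertex connected, at no more than twice the optimal cost in $O(m+n\log n)$ time. Here the costs are nonnegative, $n$ counts the vertices, and $m$ counts the given and candidate edges. We give a simpler proof of this theorem. It uses no block cut tree, no auxiliary digraph and no minimum branching algorithm. We compute one ordinary minimum spanning tree at each vertex. An induction shows that the total weight of these trees pays for a solution, and a telescoping sum shows that this total is at most twice the optimum. The edge version is a special case of the vertex version.

## 1 Introduction

A connected network may still be split by the failure of one vertex or one edge. Finding the cheapest new edges that remove this weakness is NP-hard [FJ81]. This paper concerns the proof of the classical approximation theorem for the problem.

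**The Weighted Augmentation Problem:** The input is a 2-connected graph $G=(V,E)$ with $n\ge 3$ vertices and $m$ edges, weights $w(e)\ge 0$, and a connected spanning subgraph $G_0=(V,E_0)$. A solution is a set $Aug\subseteq E-E_0$ for which $G_0+Aug$ is 2-connected. The least weight of a solution is denoted by $C^*$. The problem has an edge version and a vertex version, according to the meaning of "2-connected".

**Our Results:** We give a new proof of the main theorem of Khuller and Thurimella [KT92, Theorems 3.4 and 4.8]: in both versions, a solution of weight at most $2C^*$ can be found in $O(m+n\log n)$ time. Their further results on higher edge connectivity are not treated here.

**Significance of the Results:** For the vertex version, [KT92] builds the block cut tree, turns each candidate edge into as many as four arcs, and reroutes certain arcs out of cut vertices. It proves a reachability lemma with eight subcases and then calls the minimum branching algorithm of [GGST86]. The edge version has a construction and a proof of its own.

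None of these steps is needed here. We give each candidate edge $e$ a budget of $w(e)$ at each of its ends. The two budgets are spent as they move up a spanning tree of $G_0$. Where they meet, we price the edge at the *sum* of what remains. This price does not depend on the direction in which the edge is used, so an undirected spanning tree can do the work of a branching.

The factor 2 then follows from two short lemmas, whose only outside ingredient is the cycle criterion for minimum spanning trees. A third lemma proves the running time from the standard bounds for minimum spanning trees and least common ancestors. Our implementation uses $O(m+n\log n)$ space, whereas the branching algorithm needs only linear space.

**Previous Work:** Frederickson and JáJá [FJ81] obtained the factor 2 in $O(n^2)$ time, also through branchings. The idea of paying for an edge once on each side of the least common ancestor of its ends comes from [FJ81, KT92].

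For the edge version, proofs without branchings are known. One uses an integral linear program (see [CTZ20, Section 5.1]). The closest to ours is that of Censor-Hillel and Dory [CD17], who alter weights while moving up the tree. Our residual weights extend that method from bridges to cut vertices, and the analysis is in the local-ratio style of [BE85]. Galluccio and Proietti [GP03] gave an almost linear time algorithm for the edge version.

For the vertex version, the primal-dual method [RW97] and iterative rounding [FJW06] handle more general requirements, but not within the time bound above. We know of no earlier proof of the factor 2 by local minimum spanning trees.

**Related Work:** The local graphs $H_c$ of Section 4 are not new. They arise in repairing a minimum spanning tree after a vertex fails (see [FEPPS12]), and they underlie the partition relaxation of [GCL23]. Our implementation uses two familiar devices: relabelling the smaller sets in a union, and covering an interval by two intervals of power-of-two length [BF00].

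Slower algorithms achieve ratios below 2 for the edge version [TZ21] and for the vertex version with unit weights [Nu20, AHS21].

## 2 Preliminaries

Parallel edges are allowed. A connected graph on at least three vertices is 2-edge connected if it has no bridge, and 2-vertex connected if it has no cut vertex.

Fix a spanning tree $T$ of $G_0$ and call all other edges of $G$ *links*. Give weight zero to the links in $E_0$. These links can be added to any solution for free and omitted from the output. We may therefore assume that $G_0=T$.

In a rooted tree, $p(v)$ is the parent of $v$ and $T_v$ is the subtree rooted at $v$. A link *leaves* $T_v$ if exactly one of its ends is in $T_v$.

We use three standard facts.

- **(F1)** A spanning tree $M$ of a weighted graph is minimum if and only if every edge of the graph is at least as heavy as each edge on the path of $M$ between its ends (see [Ta83]).
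- **(F2)** A minimum spanning tree of a connected graph with $k$ vertices and $q$ edges can be found in $O(q+k\log k)$ time [FT87].
- **(F3)** After linear preprocessing of a rooted tree, a least common ancestor query takes constant time [HT84].

## 3 Increasing Edge Connectivity from 1 to 2

We reduce the edge version to the vertex version by turning bridges into cut vertices.

**Algorithm** *Subdivide*
**Input:** The tree $T$.
**Output:** A tree $T'$ and a set $Z$ of additional links of weight zero.

1. Subdivide each edge $f$ of $T$ by a new vertex $x_f$. Call the result $T'$.
2. For each old vertex $v$, join the neighbors of $v$ in $T'$ by a path of new links. Let $Z$ be the set of all these links.

**Lemma 3.1** *For a set $F$ of original links, $T+F$ is 2-edge connected if and only if $T'+Z+F$ is 2-vertex connected.*

**Proof:** By step 2, no old vertex is a cut vertex of $T'+Z$. Deleting $x_f$ from $T'+Z$ leaves two components, whose old vertices form the two sides of $T-f$. So $x_f$ is a cut vertex of $T'+Z+F$ exactly when $f$ is a bridge of $T+F$. A link is never a bridge. □

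The reduction takes linear time, adds $O(n)$ vertices and edges, and preserves the weights of solutions. It remains to treat the vertex version.

## 4 Increasing Vertex Connectivity from 1 to 2

Root $T$ at a leaf $r$, and let $r'$ be the child of $r$. For each vertex $c\ne r$, define a graph $H_c$ whose nodes are the components of $T-c$. The component containing $r$ is called $\top$. For a child $u$ of $c$, the component $T_u$ is called $u$. The edges of $H_c$ are the links that join two different components.

An edge of $H_c$ between $u$ and $\top$ is *upward at $u$*. An edge between two children is *horizontal*. A set of links *repairs* $c$ if it contains a spanning tree of $H_c$. When $c$ is a leaf, $H_c$ has one node and this tree is empty.

The next two observations follow from the definitions and the fact that $T-r$ is connected.

**Observation 4.1** *The graph $T+F$ is 2-vertex connected if and only if $F$ repairs every $c\neq r$. In particular, every $H_c$ is connected.*

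**Observation 4.2** *An edge of $H_c$ incident with a child $u$ leaves $T_u$. A link that leaves $T_c$ either has $c$ as an end or is an upward edge of $H_c$.*

The algorithm defines a *residual* $\rho_c(e)$ for each link $e$ leaving $T_c$. This is what remains of the budget of the end of $e$ in $T_c$. To start the recursion in step 2, we add a dummy link $e_0=(r',r)$ of weight zero. It is an edge of no $H_c$.

**Algorithm** *Local Trees*
**Input:** The rooted tree $T$ and the weighted links.
**Output:** A set $Aug$ of links.

1. Process the vertices $c\ne r$ in postorder.

   (a) Give each edge $e$ of $H_c$ the weight
   $$h_c(e)=\begin{cases}\rho_u(e)&\text{if $e$ is upward at $u$,}\\ \rho_u(e)+\rho_v(e)&\text{if $e$ is horizontal between $u$ and $v$.}\end{cases}$$

   (b) Find a minimum spanning tree $M_c$ of $H_c$, and let $\mu_c$ be its weight. For each child $u$ of $c$, let $s(u)$ be the largest edge weight on the path of $M_c$ from $u$ to $\top$.

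   (c) For each link $e$ leaving $T_c$, define
   $$\rho_c(e)=\begin{cases}w(e)&\text{if $c$ is an end of $e$,}\\ \rho_u(e)-s(u)&\text{if $e$ is upward at the child $u$.}\end{cases}$$

2. Start with $Aug=\emptyset$, call $\mathit{Buy}(r',e_0)$, and then discard $e_0$.

**Procedure** $\mathit{Buy}(c,e)$, for a link $e$ leaving $T_c$

1. Choose a spanning tree $M$ of $H_c$ as follows.

   (i) If $c$ is an end of $e$, add $e$ to $Aug$ and let $M=M_c$.

   (ii) Otherwise $e$ is upward at a child $u$. Obtain $M$ from $M_c$ by deleting a heaviest edge on the path from $u$ to $\top$ and inserting $e$.

2. For each child $v$ of $c$, call $\mathit{Buy}(v,e_v)$, where $e_v$ is the first edge on the path of $M$ from $v$ to $\top$.

The two observations show that every step is well defined. If $e$ is upward at a child $u$ of $c$, then (F1) gives $s(u)\le h_c(e)=\rho_u(e)$. Hence, by induction, all values of $\rho$, $h$ and $s$ are nonnegative.

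Write $\mu(T_c)=\sum_{x\in T_c}\mu_x$, and let $\mu=\mu(T_{r'})$ be the total weight of all the local trees.

**Lemma 4.3** *The links added during $\mathit{Buy}(c,e)$ include $e$, repair every vertex of $T_c$, and have total weight at most $\rho_c(e)+\mu(T_c)$.*

**Proof:** We use induction on $|T_c|$. As $v$ ranges over the children of $c$, the link $e_v$ runs once through the edges of $M$. So the recursive calls add all of $M$, which repairs $c$, and they repair every vertex below $c$. Since $\rho_v(e_v)\le h_c(e_v)$, the links they add weigh at most
$$h_c(M)+\sum_v\mu(T_v).$$
In case (i), $h_c(M)=\mu_c$, and adding $e$ costs a further $w(e)=\rho_c(e)$. In case (ii), $e$ belongs to $M$ and
$$h_c(M)=\mu_c-s(u)+\rho_u(e)=\mu_c+\rho_c(e).$$
Both cases give the stated bound. □

For a link $e=(a,b)$, let $t$ denote the least common ancestor of $a$ and $b$. If $a\ne t$, let $t_a$ be the child of $t$ whose subtree contains $a$. Define $t_b$ likewise.

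**Lemma 4.4** $\mu\le 2C^*$.

**Proof:** Charge each edge $e$ of $H_c$ the amount $s(u)$ if it is upward at $u$, and $h_c(e)$ if it is horizontal. On $M_c$ the charges equal the weights, because an upward edge of $M_c$ at $u$ is the entire path from $u$ to $\top$.

The tree $M_c$ still satisfies (F1) when weights are replaced by charges. For horizontal edges nothing has changed, and for upward edges the condition holds by the definition of $s(u)$. Thus every spanning tree of $H_c$ is charged at least $\mu_c$. An optimal solution contains a spanning tree of every $H_c$, so its links are charged at least $\mu$ in all.

It remains to show that a link $e=(a,b)$ is charged at most $2w(e)$ in all. It is an edge of $H_c$ exactly when $c$ is an interior vertex of the tree path from $a$ to $b$. It is horizontal if $c=t$ and upward otherwise. For an end $a\ne t$, step 1(c) shows that the charges at the vertices strictly between $a$ and $t$ sum to $w(e)-\rho_{t_a}(e)$. If $t$ is an end of $e$, the total is therefore at most $w(e)$. Otherwise it is
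$$\bigl(w(e)-\rho_{t_a}(e)\bigr)+\bigl(w(e)-\rho_{t_b}(e)\bigr)+\bigl(\rho_{t_a}(e)+\rho_{t_b}(e)\bigr)=2w(e).\qquad\square$$

These two lemmas give the approximation factor. For the running time, we compute residuals only on demand and discard parallel upward edges.

**Lemma 4.5** *Algorithm Local Trees can be implemented in $O(m+n\log n)$ time.*

**Proof:** Find $t$ for every link by (F3). Carry out step 1 by a depth-first search that keeps its stack in an array. Any ancestor of the current vertex can then be found from its depth in constant time. In particular, we record $t_a$ on visiting $a$.

*Residuals.* Give the tree edge $(x,p(x))$ length $s(x)$, and let $d$ denote distance in $T$. If $e$ leaves $T_v$ and $a$ is its end in $T_v$, then $\rho_v(e)=w(e)-d(a,v)$. We maintain labels $\pi$ such that $d(a,v)=\pi(a)-\pi(v)$ for every vertex $a$ of every maximal processed subtree $T_v$. Each $\rho_v(e)$ then takes constant time to evaluate.

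A leaf gets label 0. At any other vertex $c$, after step 1(b), choose a child $u$ with the largest subtree and set $\pi(c)=\pi(u)-s(u)$. For each other child $v$, shift all labels in $T_v$ by the constant that makes $\pi(v)=\pi(c)+s(v)$. A vertex is relabelled only when its processed subtree at least doubles in size, so this takes $O(n\log n)$ time overall.

*Upward edges.* The upward edges at $u$ are parallel in $H_{p(u)}$, so step 1(b) needs only a lightest one. For an end $a\neq t$ of a link $e$, let $P(e,a)$ be the tree path from $a$ to $t_a$ with $t_a$ removed. The link $e$ is upward at exactly the vertices of these paths.

A *segment* $S(v,j)$ consists of $v$ and its next $2^j-1$ ancestors. There are $O(n\log n)$ segments, and we give each a bucket. After processing $v$, do the following.

- For each link $e$ with an end at $v$ for which $P(e,v)$ is defined and nonempty, write this path as the union of two segments, possibly overlapping or equal. Put $e$ in both buckets.
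- Scan the buckets of the segments $S(v,j)$ in decreasing order of $j$. From each nonempty bucket choose a link $f$ minimizing $\rho_v(f)$. If $j>0$, put $f$ in the buckets of the two halves of $S(v,j)$. If $j=0$, report $f$ for $v$.

Every insertion into a bucket precedes its scan. A link in the bucket of $S(v,j)$ is upward at every vertex $x$ of that segment, and its residual at $x$ is its residual at $v$ minus $d(v,x)$. So the link chosen at $v$ is also a lightest member of the bucket at $x$. By induction on $j$, a link is reported for $x$ that is no heavier at $x$ than any member of this bucket. Every upward edge at $x$ enters the bucket of some segment containing $x$. Hence a lightest upward edge at $x$ is reported whenever one exists.

There are at most four initial insertions per link and two further insertions per segment. The buckets therefore take $O(m+n\log n)$ time.

*Spanning trees.* A link can be horizontal only in $H_t$. So the graphs $H_c$, with only the reported upward edges, have $O(m+n)$ edges and $O(n)$ nodes altogether. By (F2), all the trees $M_c$ are found in $O(m+n\log n)$ time. One traversal of each gives the values $s(u)$.

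Finally, $\mathit{Buy}$ is called once at each $c\neq r$. Apart from its recursive calls, it takes time proportional to the degree of $c$; in case (ii) we find $u$ by testing each child with (F3). □

**Theorem 4.6** *Let $G$ be a 2-vertex connected (2-edge connected) graph with $n$ vertices, $m$ edges and nonnegative weights, and let $G_0$ be a connected spanning subgraph. In $O(m+n\log n)$ time one can find edges of $G$, of total weight at most $2C^*$, whose addition makes $G_0$ 2-vertex connected (2-edge connected).*

**Proof:** For the vertex version, apply Lemma 4.3 to $\mathit{Buy}(r',e_0)$, noting that $\rho_{r'}(e_0)=0$. The output repairs every $c\ne r$, so it is a solution by Observation 4.1. Its weight is at most $\mu$, which is at most $2C^*$ by Lemma 4.4. Lemma 4.5 gives the running time. The edge version follows by Lemma 3.1. □

**Remark.** The bound in [KT92] is worded as "less than twice" and is spelled out there as at most $2C^*$. When $C^*>0$, linear-time preprocessing makes our bound strict. By Lemma 3.1 it suffices to consider the vertex version.

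Move all edges of weight zero into $G_0$. Choose a block $B$ of $G_0$ containing exactly one cut vertex $z$, and contract $B-z$ to a vertex $r$. The solutions are unchanged, because $B-z$ is connected and contains no cut vertex of $G_0$. Now $r$ is a leaf of $T$, and we take it as the root. An optimal solution has a link $e$ from $r$ to a vertex other than $z$. This link has positive weight and is charged at most $w(e)$ in Lemma 4.4, so $\mu<2C^*$.
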